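\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Efficient estimation of homophily in exponential-family network models with unbounded covariates and slowly growing degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
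\maketitle

\begin{abstract}
We study the covariate-assisted $\beta$-model with independent binary or count-valued exponential-family edges. We prove that the conditional maximum likelihood estimator of homophily is asymptotically normal, has no asymptotic bias and attains the Cram\'er--Rao bound once the average variance of the degrees diverges, however slowly. The covariates are deterministic and may be unbounded. The observed pairs may form any graph, with no condition on minimum degree, connectivity or short cycles. We assume moment conditions on the edges and covariates, and that the Fisher information is nondegenerate and stable under deletion of a small fraction of the pairs. A counterexample shows that stability cannot be dropped. Under a related information condition, the optimal rate persists when the average variance is a large constant. The main tool is a finite-sample lower bound on the variance of a linear statistic of a network given its degrees.
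\end{abstract}

\section{Introduction}

Separating homophily from degree heterogeneity is a basic problem in network analysis. A standard approach adds covariates to the $\beta$-model \citep{CDS}, so that the edge between nodes $i$ and $j$ depends on the index
\[
\beta_i+\beta_j+z_{ij}^T\gamma .
\]
The target is $\gamma$, and the $n$ node parameters are incidental in the sense of \citet{NS}. \citet{Graham} studies logistic edges. \citet{WZY} treat general weighted edges by a moment method. They assume bounded covariates, and in their logistic example with equal node parameters they need a density much larger than $(\log n/n)^{1/8}$ for consistency. They ask how far these two restrictions can be relaxed.

The two questions are connected. Many networks are sparse because of homophily: nearby nodes link with appreciable probability, and most pairs are far apart. The covariate is then unbounded, and each $\beta_i$ is effectively observed through a few pairs.

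Earlier work follows two routes. The first estimates $\beta$ and corrects the resulting bias \citep{Dzemski,YJFL,Hughes,LSZ,YLZ}. These results concern networks whose degrees grow polynomially in $n$. Orthogonalization to a fixed higher order \citep{BJW} likewise requires a polynomial rate for the node parameters. The second route removes $\beta$ by conditioning within small subnetworks \citep{Graham,Charbonneau,Jochmans,DHW}. It tolerates sparsity, but it is not efficient in general and it needs short cycles of observed pairs.

Conditioning on the whole degree sequence is the classical remedy \citep{Andersen}. Its efficiency is understood for independent strata \citep{Hahn,Sartori}. In a network, however, conditioning couples all the edges. The normalizing constant counts weighted graphs with given degrees, and asymptotic formulas for such counts need strong regularity; see, e.g., \citet{BH}.

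In this paper, we analyze the full conditional likelihood without approximating its normalizing constant. Let $\bar v$ be the average variance of the degrees. It equals the average expected degree for Poisson edges, and is of that order for logistic edges with probabilities bounded away from one. We obtain the following results.
\begin{enumerate}
\item For independent integer-valued edges with finite variances on any graph, we bound from below the variance of any linear statistic given any attainable degree sequence (Theorem \ref{th:ineq}).
\item Under moment conditions, and if the Fisher information is nondegenerate and stable under deletion of a small fraction of the pairs, the conditional estimator is asymptotically normal and efficient whenever $\bar v\to\infty$ (Theorem \ref{th:clt}). This is our main statistical result. No rate is imposed on $\bar v$.
\item If a truncated Fisher information is nondegenerate, the same moment conditions give the optimal rate once $\bar v$ exceeds a constant (Theorem \ref{th:rate}).
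\item In both results, nondegeneracy of the ordinary Fisher information alone would not suffice for any estimator (Theorem \ref{th:lower}).
\end{enumerate}
We use no randomness of the covariates. This matters for homophily, since covariates of the form $z_{ij}=g(x_i,x_j)$ have no independent variation across pairs.

The proof of Theorem \ref{th:ineq} borrows two ideas. Revealing coordinates in random order and charging their dependence to entropy is familiar from the pinning lemma \citep{Montanari}. Fourier duality between integer variables and angles is classical in statistical mechanics \citep{FS}, and our lower bound involves a version of the frustration of \citet{BSS}. The closest inequality that we know is the covariance bound of \citet{RSD}, which is specific to discrete Gaussian measures.

Section \ref{sec:model} describes the model and Section \ref{sec:est} the estimator. Section \ref{sec:asy} states the results, and Section \ref{sec:app} applies them to three designs. Section \ref{sec:dis} discusses limitations. The main proofs are in the Appendix.

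\section{Covariate-assisted $\beta$-model}\label{sec:model}

Let $\cE$ be the set of observed pairs, or dyads, on $n$ nodes. It may contain all pairs. For $e=\{i,j\}\in\cE$, let $\chi_e\in\Z^n$ have ones in positions $i$ and $j$ and zeros elsewhere. Each dyad carries a deterministic covariate $z_e\in\R^p$ and an edge weight $a_e\in\{0,1,\ldots\}$. The edge weights are independent, with
\begin{equation}\label{eq:model}
\P(a_e=x)=f(x\mid\pi_e),\qquad f(x\mid s)=h(x)\,\ee^{xs-b(s)},\qquad \pi_e=\chi_e^T\beta+z_e^T\gamma,
\end{equation}
where $h$ is known. A directed network with independent edges and with sender and receiver effects is the case of a bipartite $\cE$. The sufficient statistics are
\[
d=\sum_{e}a_e\chi_e,\qquad T=\sum_e a_ez_e .
\]

\begin{example}[Binary edges]
Taking $h(0)=h(1)=1$ and $h(x)=0$ otherwise gives the logistic model.
\end{example}

\begin{example}[Count edges]
Taking $h(x)=1/x!$ gives the Poisson model, and $h(x)=1$ gives the geometric model. Binomial and negative binomial edges are also of the form \eqref{eq:model}.
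\end{example}

\section{Parameter estimation}\label{sec:est}

The law of the network given $d$ does not involve $\beta$. Up to a constant, its log-likelihood is
\[
\ell(\gamma)=\gamma^TT-\log Z_d(\gamma),\qquad
Z_d(\gamma)=\sum_{x:\ \sum_e x_e\chi_e=d}\ \prod_e h(x_e)\,\ee^{x_ez_e^T\gamma}.
\]
The sum is finite. The function $\ell$ is concave, with Hessian $-J_d(\gamma)$, where $J_d(\gamma)=\Cov_\gamma(T\mid d)$. We denote its maximizer by $\widehat\gamma$ when it exists and is unique. It solves
\[
\sum_e z_ea_e=\sum_e z_e\,\E_\gamma(a_e\mid d).
\]
This is the homophily moment equation of \citet{WZY}, with fitted means replaced by conditional means. No node parameter is estimated, so nodes of degree zero cause no difficulty.

For computation in the logistic and Poisson models, we also consider an \emph{oriented} version. In the logistic model, give each dyad a direction by an independent fair coin. In the Poisson model, do this for each unit of edge weight. Then condition on both the out-degrees and the in-degrees, and write $\ell^o$ and $\widehat\gamma^o$ for the resulting log-likelihood and estimator. Proposition \ref{pr:comp} shows that this loses no asymptotic efficiency and permits polynomial-time computation.

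\section{Asymptotic properties}\label{sec:asy}

We first fix notation. A star marks the true parameter, $\|\cdot\|$ is the Euclidean or operator norm, and $u$ always denotes a unit vector in $\R^p$. The design and the parameters may change with $n$. Put
\[
w_e(\gamma)=b''(\chi_e^T\beta^*+z_e^T\gamma),\qquad w_e=w_e(\gamma^*)=\Var(a_e),\qquad v_i=\sum_{e\ni i}w_e=\Var(d_i),
\]
\[
w(\cS)=\sum_{e\in\cS}w_e,\qquad W=w(\cE),\qquad \bar v=\frac{2W}{n},\qquad
\varepsilon_n=\frac{n\log(2+\bar v)}{W}=\frac{2\log(2+\bar v)}{\bar v}.
\]
Thus $W$ is the effective sample size, and $\varepsilon_n\to0$ exactly when $\bar v\to\infty$. The information matrix of $\beta$ is $V=\sum_ew_e\chi_e\chi_e^T$. The profile information $H$ of $\gamma$ is given by
\[
u^THu=\min_{\theta\in\R^n}\sum_ew_e(u^Tz_e-\chi_e^T\theta)^2,
\]
and $H^{-1}$ is the Cram\'er--Rao bound. Let $H^{-\cS}$ be the same matrix after the dyads in $\cS$ are deleted. For $\tau\ge1$, define the \emph{truncated information}
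\begin{equation}\label{eq:Htau}
H_\tau(u)=\min_{\theta}\sum_ew_e\min\{(u^Tz_e-\chi_e^T\theta)^2,\tau^2\}
=\min_{\cS\subset\cE}\{u^TH^{-\cS}u+\tau^2w(\cS)\}.
\end{equation}

We use two regularity conditions, with a constant $C_0\ge1$.

\begin{assumption}[Edge distribution]\label{as:edge}
There is an interval $I$ in the interior of the natural parameter space with the following property. For each $s\in I$, $f(\cdot\mid s)$ is the law of a finite sum of independent integer-valued variables $\xi$, each satisfying
\[
\E(\xi-\xi')^4\le C_0\,\P(|\xi-\xi'|=1),
\]
where $\xi'$ is an independent copy of $\xi$.
\end{assumption}

\begin{assumption}[Covariate moments]\label{as:mom}
There is $r=r_n\in(0,1]$ such that, whenever $\|\gamma-\gamma^*\|\le r$, we have $\chi_e^T\beta^*+z_e^T\gamma\in I$ for all $e$, and
\[
\sum_ew_e(\gamma)\{1+(u^Tz_e)^2\}\le C_0W\quad\text{for all }u.
\]
\end{assumption}

Assumption \ref{as:edge} holds with $I=\R$ for logistic edges. For any family with $h(0)h(1)>0$, it holds on $I=(-\infty,s_0]$ for each interior point $s_0$, because both sides of the inequality are of order $\ee^s$ there. It holds with $I=\R$ for Poisson edges, which can be split into pieces of mean at most one. Hence the logistic and Poisson models need no bound on $\beta^*$.

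Assumption \ref{as:mom} controls only a weighted average of the covariates. In the logistic and Poisson models, a weighted second-moment bound at $\gamma^*$ gives it with $r=\min\{1,1/\max_e\|z_e\|\}$. In Section \ref{sec:dist} it holds with a fixed $r$, whatever the size of $\max_e\|z_e\|$. The estimator is equivariant under $z_e\mapsto Az_e+\Theta^T\chi_e$ with $A$ invertible, so the assumptions may be checked after any such change.

\subsection{Curvature of the conditional likelihood}

The behavior of $\widehat\gamma$ is governed by $J_d$. The difficulty is to show that the degrees do not nearly determine $T$. The next theorem addresses this, and it does not require model \eqref{eq:model}.

\begin{theorem}\label{th:ineq}
Let $a_e$ be independent integer-valued variables indexed by the edges of a finite loopless multigraph, with finite variances $w_e$ and characteristic functions $\varphi_e$. For real numbers $y=(y_e)$, put
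\[
\Lambda(y)=\min_{\theta\in\R^n}\sum_e\big\{1-|\varphi_e(y_e-\chi_e^T\theta)|^2\big\},\qquad D=\sum_i\log(2+v_i).
\]
Then, for every $d_0$ with $\P(d=d_0)>0$,
\begin{equation}\label{eq:main}
\Var\Big(\sum_ey_ea_e\,\Big|\,d=d_0\Big)^{1/2}\ \ge\ \Lambda(y)^{1/2}-3\Big\{\log\frac1{\P(d=d_0)}\Big\}^{1/2}-10D^{1/2}.
\end{equation}
\end{theorem}

Since $1-|\varphi_e(x)|^2\approx w_ex^2$ for small $x$, $\Lambda$ is a profile information computed modulo $2\pi$. Its coefficient in \eqref{eq:main} is exactly one, which is what leads to efficiency. For typical degrees the two error terms are of order $(\varepsilon_nW)^{1/2}$. Applying the theorem to a small multiple of $u^Tz_e$ gives the following bound.

\begin{proposition}\label{pr:curv}
Let Assumptions \ref{as:edge} and \ref{as:mom} hold, and let $0<\delta\le r$. With probability at least $1-2\cdot5^p\ee^{-\delta^2W}$,
\[
u^TJ_d(\gamma)u\ \ge\ H_\tau(u)-C\tau(\varepsilon_n+\delta^2)^{1/4}W
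\]
simultaneously for all $u$, all $\tau\ge1$ and all $\|\gamma-\gamma^*\|\le\delta$. The constant $C$ depends only on $C_0$.
\end{proposition}

\subsection{Consistency}

\begin{assumption}[Truncated information]\label{as:trunc}
There is a constant $\kappa>0$ with $H_1(u)\ge\kappa W$ for all $u$.
\end{assumption}

In words, no combination of the covariates is close to a sum of node effects on almost all of the weight. Any fixed truncation level may be used, because $H_1\ge H_\tau/\tau^2$.

\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:edge}--\ref{as:trunc} hold. There are $v_0,c>0$, depending only on $C_0$ and $\kappa$, such that if $\bar v\ge v_0$ and $0<x\le crW^{1/2}$, then
\[
\P\big(\widehat\gamma\text{ exists and }\|\widehat\gamma-\gamma^*\|\le xW^{-1/2}\big)\ \ge\ 1-3\cdot5^p\,\ee^{-cx^2}.
\]
\end{theorem}

The error is therefore $O_p\{(p/W)^{1/2}\}$ when $p=o(r^2W)$. This is the order of the Cram\'er--Rao bound even when $\beta^*$ is known.

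\subsection{Asymptotic normality of $\widehat\gamma$}

\begin{assumption}[Stable information]\label{as:stab}
There is a constant $\kappa>0$ with $H\succeq\kappa WI_p$. Moreover, $\|H-H^{-\cS_n}\|=o(W)$ for every sequence $\cS_n\subset\cE$ with $w(\cS_n)=O(\varepsilon_n^{1/2}W)$.
\end{assumption}

\begin{theorem}\label{th:clt}
Let $p$ be fixed and $n\to\infty$. Let Assumptions \ref{as:edge}, \ref{as:mom} and \ref{as:stab} hold with $rW^{1/2}\to\infty$. If $\bar v\to\infty$, then $\widehat\gamma$ exists with probability tending to one, and
\[
H^{1/2}(\widehat\gamma-\gamma^*)\xrightarrow{d}N(0,I_p).
\]
In addition, $H^{-1/2}J_d(\widehat\gamma)H^{-1/2}\xrightarrow{p}I_p$ and $2\{\ell(\widehat\gamma)-\ell(\gamma^*)\}\xrightarrow{d}\chi^2_p$.
\end{theorem}

Thus the usual Wald and likelihood-ratio confidence sets are asymptotically valid without bias correction.

\begin{proposition}\label{pr:comp}
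In the logistic and Poisson models, under the conditions of Theorem \ref{th:clt}, $H^{1/2}(\widehat\gamma^o-\gamma^*)\xrightarrow{d}N(0,I_p)$. If $\gamma^*$ lies in a known fixed bounded set, a randomized algorithm computes an estimator with this limit in time polynomial in $n$, $\sum_ea_e$ and $\max_e\|z_e\|$.
\end{proposition}

For undirected networks, the information conditions can often be read from $V$ and $H$. Suppose that, for positive constants $g$, $C_1$ and $\kappa$,
\begin{equation}\label{eq:gap}
V\succeq g\,\diag(V),\qquad \sum_ew_e(u^Tz_e)^4\le C_1W\ \text{ for all }u,\qquad H\succeq\kappa WI_p .
\end{equation}
The first condition excludes nearly bipartite parts that are weakly attached to the rest of the design. It does not require connectivity.

\begin{corollary}\label{co:gap}
Let Assumptions \ref{as:edge} and \ref{as:mom} and condition \eqref{eq:gap} hold, with $p$ and $r$ fixed and $n\to\infty$. If $\bar v$ exceeds a sufficiently large constant, then $\|\widehat\gamma-\gamma^*\|=O_p(W^{-1/2})$. If $\bar v\to\infty$, then the conditions and conclusions of Theorem \ref{th:clt} hold.
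\end{corollary}

\subsection{Necessity of the information conditions}

\begin{theorem}\label{th:lower}
Consider the logistic model.

(1) Suppose that $W\to\infty$ and $\min_uH_1(u)=o(W)$. Then there are a set $\cS$ with $w(\cS)=o(W)$ and a parameter $(\beta',\gamma')$ with $W^{1/2}\|\gamma'-\gamma^*\|\to\infty$, such that the laws of $(a_e)_{e\notin\cS}$ under the two parameters are at total variation distance $o(1)$.

(2) For each $k\ge1$ there are $\Delta_k>0$ and $2k$-regular designs on $n=2mk$ nodes, $m\ge2$, with $p=1$ and $|z_e|=1/2$, that have the following properties. At every parameter in $\mathcal P=\{(\beta,\gamma):\max_e|\pi_e|\le1\}$, Assumptions \ref{as:edge} and \ref{as:mom} hold with $C_0=2$ and $r=1$, and $H\ge W/6$ and $\bar v\ge k/3$. Nevertheless, for all large $m$, every estimator $\widetilde\gamma$ satisfies
\[
\sup_{(\beta,\gamma)\in\mathcal P}\P_{\beta,\gamma}(|\widetilde\gamma-\gamma|\ge\Delta_k)\ge1/3 .
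\]
\end{theorem}

Assumption \ref{as:trunc} survives the loss of a vanishing fraction of the weight. Part (1) shows that it is necessary for any $W^{-1/2}$ guarantee with that robustness. In part (2), we may let $k\to\infty$ so slowly that $\Delta_k\ge1/\log n$. Then every condition of Theorem \ref{th:clt} except stability holds, and no estimator attains a polynomial rate uniformly over $\mathcal P$.

\section{Applications}\label{sec:app}

We check the conditions of Corollary \ref{co:gap} in three designs. The edges are logistic or Poisson, and $\gamma^*$ is fixed. In both models $w_e\le\ee^{\pi_e^*}$, and $w_e\asymp\E a_e\asymp\ee^{\pi^*_e}$ when the indices are bounded above. The letters $c$ and $C$ denote positive constants.

\subsection{Bounded covariates}

Let all pairs be observed, with $\|z_e\|\le C$ and $\pi_e^*\le C$. Assumption \ref{as:mom} and the fourth-moment bound are immediate. Put $\omega_i=\ee^{\beta_i^*}$ and $\Omega=\sum_i\omega_i$. Then $w_{ij}\asymp\omega_i\omega_j$, and
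\[
\sum_{i<j}\omega_i\omega_j(\theta_i+\theta_j)^2=\sum_i\omega_i(\Omega-2\omega_i)\theta_i^2+\Big(\sum_i\omega_i\theta_i\Big)^2 .
\]
So Corollary \ref{co:gap} applies if $\max_i\omega_i\le\Omega/3$ and $H\succeq\kappa WI_p$. In terms of the expected density $\rho_n$, the optimal rate holds when $n\rho_n$ exceeds a large constant, and efficiency holds when $n\rho_n\to\infty$.

\subsection{Distance covariates}\label{sec:dist}

Let all pairs be observed, with $\max_i|\beta_i^*|\le C$, a scalar $\gamma^*<0$ and dissimilarities $z_{ij}\ge0$. Suppose that, for some $k=k_n\ge3$:
\begin{enumerate}
\item[(a)] the nodes can be divided into cells of between $k$ and $Ck$ nodes, with $z_{ij}\le1$ within cells;
\item[(b)] a fixed positive fraction of the cells can be arranged in disjoint pairs, with $2\le z_{ij}\le C$ between paired cells;
\item[(c)] $\sum_j\exp\{(\gamma^*+c)z_{ij}\}\le Ck$ for all $i$.
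\end{enumerate}
For example, place the nodes at the points $x_i$ of $\{1,\ldots,M\}^q$, and let $s$ and $M/s$ be sufficiently large. Then (a)--(c) hold with $k\asymp s^q$ for $z_{ij}=\|x_i-x_j\|/s$. They also hold for $z_{ij}=\log(1+\|x_i-x_j\|/s)$ if $\gamma^*<-q$. In the first case $\max z_{ij}\asymp(n/k)^{1/q}$.

\begin{corollary}
Under (a)--(c), $\widehat\gamma-\gamma^*=O_p\{(nk)^{-1/2}\}$ if $k$ exceeds a sufficiently large constant. If $k\to\infty$ at any rate, then $H^{1/2}(\widehat\gamma-\gamma^*)\xrightarrow{d}N(0,1)$.
\end{corollary}

\begin{proof}
By (a) and (c), $v_i\asymp k$ and $W\asymp nk$. Condition (c) gives Assumption \ref{as:mom} with $r=\min\{1,c/2\}$, as well as the fourth-moment bound. Within a cell, $w_{ij}\asymp1$ and $\sum_{i<j}(\theta_i+\theta_j)^2\ge(k-2)\sum_i\theta_i^2$, which gives the bound on $V$.

For paired cells, take the average of $z_{ij}-\theta_i-\theta_j$ between the cells and subtract half of each of the two averages within the cells. The result is free of $\theta$ and is at least one. Hence one of the three averages has absolute value at least $1/2$, and the pair of cells contributes at least a constant times $k^2$ to the weighted sum of squares. Thus $H\asymp nk$.
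\end{proof}

\subsection{Observation graphs without short cycles}

Let $\cE$ be a connected $k$-regular graph with adjacency matrix $G$, whose eigenvalues other than $k$ are at most $2\sqrt k$ in absolute value. Let $x_i\in\{-1,1\}$ be any labels with mean $|\bar x|\le1/2$. Take $z_{ij}=x_ix_j$ and assume $|\pi_e^*|\le C$.

For $k\ge16$ we have $\sum_e\chi_e\chi_e^T=kI_n+G\succeq(k/2)I_n$, which gives the bound on $V$. With $\tilde x_i=x_i-\bar x$, the array $y_{ij}=\tilde x_i\tilde x_j$ differs from $z_{ij}$ by a sum of node effects, and $\sum_ey_e^2\ge nk/32$. The vector $\sum_ey_e\chi_e$ has entries $\tilde x_i(G\tilde x)_i$ and squared norm at most $9kn$. So the projection of $y$ on the sums of node effects has squared norm at most $18n$. Hence $H\asymp nk$ for large $k$, and Corollary \ref{co:gap} applies.

Such graphs can have girth of order $\log n/\log k$ \citep{LPS}. When the girth diverges, each subnetwork of bounded size is eventually a forest. The degrees of a forest determine its edge weights, so conditioning within bounded subnetworks yields no information. The full conditional likelihood still gives the optimal rate for large fixed $k$, and is efficient when $k\to\infty$.

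\section{Discussion}\label{sec:dis}

Under our moment and information conditions, conditioning on the degrees removes the node parameters at an asymptotically negligible cost whenever $\bar v\to\infty$. This answers the questions of \citet{WZY} on sparsity and unbounded covariates for binary and count-valued exponential families, with a conditional estimator in place of theirs.

Several limitations remain. The constant $v_0$ produced by the proof is large, and we obtain no limit law when $\bar v$ is bounded. The algorithm in Proposition \ref{pr:comp} is polynomial but not practical for large networks. Finally, the method relies on the sufficiency of the degrees and does not cover the probit model. The impossibility results of \citet{Chamberlain} for short panels suggest that this restriction is substantive.

\section{Appendix}

In the proofs, $c$ and $C$ depend only on the constants in the assumptions and may change from line to line.

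\subsection{Preliminaries}

We use standard properties of relative entropy: the chain rule, convexity, the bound $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le\KL(P\|Q)$, and the bound $\sum_e\KL(P_e\|Q_e)\le\KL(P\|\otimes_eQ_e)$ for a law $P$ with marginals $P_e$. We also use two known lemmas.

\begin{lemma}[\citealp{Finner}]\label{le:finner}
Let $f_1,\ldots,f_n\ge0$ be functions of finitely many independent variables, each variable entering at most two of the functions. Then $\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$.
\end{lemma}

\begin{lemma}[\citealp{HP}]\label{le:convex}
Let $A_n$ be random concave functions on $\R^p$ with $A_n(s)=s^TU_n-\|s\|^2/2+o_p(1)$ for each $s$, where $U_n=O_p(1)$. Then the expansion is uniform on compact sets, and a maximizer exists with probability tending to one. Any point at which $A_n$ is within $o_p(1)$ of its supremum equals $U_n+o_p(1)$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:ineq}}

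Put $l_e(\theta)=1-|\varphi_e(y_e-\chi_e^T\theta)|^2\in[0,1]$. For a set $F$ of edges, let $\Lambda_F=\min_\theta\sum_{e\in F}l_e(\theta)$, and write $\Lambda=\Lambda(y)$. Attach independent uniform variables $t_e\in[0,1]$ to the edges, independently of the network, and let $F_s=\{e:t_e\le s\}$.

\begin{lemma}\label{le:sub}
For $0<s\le1$, $(\E\Lambda_{F_s})^{1/2}\ge(s\Lambda)^{1/2}-5D^{1/2}$.
\end{lemma}

\begin{proof}
We may assume $s\Lambda>2D$. Let $N_i=\lceil(2+v_i)^{1/2}\rceil\le2+v_i$. Let $\mathcal N$ be the grid of those $\theta\in[0,2\pi)^n$ for which each $\theta_i$ is a multiple of $2\pi/N_i$. Then $|\mathcal N|\le\ee^D$.

With $a_e'$ an independent copy of $a_e$, we have $1-|\varphi_e(x)|^2=\frac12\E|\ee^{\ii x(a_e-a_e')}-1|^2$. The square root of this function is $2\pi$-periodic and $w_e^{1/2}$-Lipschitz. So, for any $F$, rounding $\theta$ to $\mathcal N$ modulo $2\pi$ changes $\{\sum_{e\in F}l_e(\theta)\}^{1/2}$ by at most
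\[
\Big\{2\sum_iv_i\frac{\pi^2}{N_i^2}\Big\}^{1/2}\le\pi D^{1/2},
\]
where we used $2v/(2+v)\le\log(2+v)$.

Let $L=\min_{\theta\in\mathcal N}\sum_{e\in F_s}l_e(\theta)$. For $\lambda\in(0,1]$ and $l\in[0,1]$, we have $1-\ee^{-\lambda l}\ge l(\lambda-\lambda^2/2)$. Therefore
\[
\ee^{-\lambda\E L}\le\sum_{\theta\in\mathcal N}\prod_e\{1-s(1-\ee^{-\lambda l_e(\theta)})\}\le\exp\{D-s\Lambda(\lambda-\lambda^2/2)\}.
\]
Taking $\lambda=(2D/s\Lambda)^{1/2}$ gives
\[
\E L\ge s\Lambda-(2Ds\Lambda)^{1/2}\ge\{(s\Lambda)^{1/2}-(2D)^{1/2}\}^2.
\]
The rounding bound gives $(\E L)^{1/2}\le(\E\Lambda_{F_s})^{1/2}+\pi D^{1/2}$, and $\sqrt2+\pi<5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ineq}]
Let $Q=\P(\cdot\mid d=d_0)$ and $K=\KL(Q\|\P)=-\log\P(d=d_0)$. Let $p_e$ be the law of $a_e$ under $\P$. For a set $F$, write
\[
a_F=(a_e)_{e\in F},\qquad X_F=\sum_{e\in F}y_ea_e,\qquad Y_F=\sum_{e\in F}a_e\chi_e,
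\]
and let $X=\sum_ey_ea_e$. By independence under $\P$,
\begin{equation}\label{eq:M}
M_F:=\E_Q(X\mid a_F)=X_F+m_F(Y_F),\qquad m_F(k)=\E(X_{F^c}\mid Y_{F^c}=d_0-k).
\end{equation}
We set $m_F(k)=0$ when the conditioning event is null. For $e\in F$, define
\[
A_{F,e}=\E_Q(M_F-M_{F\setminus e})^2,\qquad
B_{F,e}=\E_Q\KL\{Q(a_e\in\cdot\mid a_{F\setminus e})\,\|\,p_e\},
\]
\[
G_{F,e}=\E_Q\KL\{Q(a_e\in\cdot\mid Y_F)\,\|\,p_e\}.
\]

\emph{Step 1: an entropy bound.} Let $q_F$ be the law of $Y_F$ under $Q$, and let $o_F(k)=\P(Y_{F^c}=d_0-k)$. Under $Q$, the conditional law of $a_F$ given $Y_F=k$ has density $\ee^Ko_F(k)/q_F(k)$ on $\{Y_F=k\}$ with respect to $\otimes_{e\in F}p_e$. By the product bound for relative entropy and Jensen's inequality,
\begin{equation}\label{eq:G}
\sum_{e\in F}G_{F,e}\le K+\sum_kq_F(k)\log\frac{o_F(k)}{q_F(k)}\le K .
\end{equation}

\emph{Step 2: comparison of two unit vectors.} Define $\psi_F(k)=q_F(k)^{1/2}\ee^{\ii m_F(k)}$, a unit vector in $\ell^2(\Z^n)$. For $e\in F$ and $(x,k)\in\Z\times\Z^n$, put
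\[
\Phi_e(x,k)=p_e(x)^{1/2}\ee^{\ii y_ex}\psi_F(k),\qquad
\Psi_e(x,k)=p_e(x)^{1/2}\psi_{F\setminus e}(k-x\chi_e).
\]
Let $\nu(x,k)=Q(a_e=x,Y_F=k)$. Then $\KL(\nu\,\|\,|\Phi_e|^2)=G_{F,e}$. Since $Y_{F\setminus e}=Y_F-a_e\chi_e$, convexity gives
\[
\KL(\nu\,\|\,|\Psi_e|^2)=\E_Q\KL\{Q(a_e\in\cdot\mid Y_{F\setminus e})\,\|\,p_e\}\le B_{F,e}.
\]
By \eqref{eq:M}, on the support of $\nu$ the phase difference of $\Phi_e$ and $\Psi_e$ is
\[
y_ex+m_F(k)-m_{F\setminus e}(k-x\chi_e)=M_F-M_{F\setminus e}.
\]
Now pass from $\Phi_e$ to $\Psi_e$ in three moves: replace the modulus by $\nu^{1/2}$, change the phase, and replace the modulus by $|\Psi_e|$. This gives
\begin{equation}\label{eq:upper}
\|\Phi_e-\Psi_e\|_{\ell^2}\le G_{F,e}^{1/2}+A_{F,e}^{1/2}+B_{F,e}^{1/2}.
\end{equation}

\emph{Step 3: Fourier transform.} Write $\widehat\psi(\theta)=\sum_k\psi(k)\ee^{\ii k^T\theta}$, and let $\mathrm d\theta$ be the uniform probability measure on $[0,2\pi)^n$. Plancherel's identity in $k$ gives
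\begin{align*}
\|\Phi_e-\Psi_e\|_{\ell^2}^2
&=\int\sum_xp_e(x)\big|\ee^{\ii x(y_e-\chi_e^T\theta)}\widehat\psi_F(\theta)-\widehat\psi_{F\setminus e}(\theta)\big|^2\mathrm d\theta\\
&\ge\int|\widehat\psi_F(\theta)|^2\,l_e(\theta)\,\mathrm d\theta .
\end{align*}
The inequality holds because the mean squared distance of a random variable from a constant is at least its variance. The probability density $|\widehat\psi_F|^2$ is the same for all $e\in F$. Summing over $e\in F$ therefore gives $\sum_{e\in F}\|\Phi_e-\Psi_e\|^2_{\ell^2}\ge\Lambda_F$. By \eqref{eq:G}, \eqref{eq:upper} and Minkowski's inequality,
\begin{equation}\label{eq:F}
\Lambda_F^{1/2}\le K^{1/2}+\Big(\sum_{e\in F}A_{F,e}\Big)^{1/2}+\Big(\sum_{e\in F}B_{F,e}\Big)^{1/2}.
\end{equation}

\emph{Step 4: random order.} Reveal the edges in increasing order of $t_e$. Orthogonality of martingale increments and the chain rule give
\[
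\sum_eA_{F_{t_e},e}=\Var_Q(X),\qquad\sum_eB_{F_{t_e},e}=K .
\]
Put $A(s)=s^{-1}\E\sum_{e\in F_s}A_{F_s,e}$, and define $B(s)$ in the same way. The law of $F_s$ given $t_e=s$ equals its law given $e\in F_s$, an event of probability $s$. Hence $\int_0^1A(s)\,\mathrm ds=\Var_Q(X)$ and $\int_0^1B(s)\,\mathrm ds=K$.

Take $F=F_s$ in \eqref{eq:F}, take $L^2$ norms, apply Lemma \ref{le:sub} and divide by $s^{1/2}$. We obtain
\[
\Lambda^{1/2}\le s^{-1/2}(5D^{1/2}+K^{1/2})+A(s)^{1/2}+B(s)^{1/2}.
\]
Integrating over $s\in(0,1)$ and using Jensen's inequality gives
\[
\Lambda^{1/2}\le10D^{1/2}+3K^{1/2}+\Var_Q(X)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pr:curv}}

We apply Theorem \ref{th:ineq} after replacing each dyad by parallel edges that carry the pieces in Assumption \ref{as:edge}. This changes neither the law of $(d,T)$ nor the variances of the degrees. For a piece $\xi$, the integer variable $\zeta=\xi-\xi'$ satisfies
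\begin{equation}\label{eq:piece}
\P(|\zeta|=1)\le2\Var(\xi)\le\E|\zeta|^3\le\E\zeta^4\le C_0\P(|\zeta|=1).
\end{equation}
By Jensen's inequality, $\E|\xi-\E\xi|^3\le2C_0\Var(\xi)$. In particular, $|b'''|\le2C_0b''$ on $I$.

The first lemma passes from angles to real node effects.

\begin{lemma}\label{le:lift}
Let Assumptions \ref{as:edge} and \ref{as:mom} hold, let $\|\gamma-\gamma^*\|\le r$, and put $y_e=u^Tz_e$. Compute $\Lambda^\gamma$ and $H_\tau^\gamma$ at $(\beta^*,\gamma)$, after splitting the edges. Then, for $t>0$ and $\tau\ge1$,
\[
H_\tau^\gamma(u)-C\tau^2tW\le t^{-2}\Lambda^\gamma(ty)\le C_0W .
\]
\end{lemma}

\begin{proof}
In this proof write $w_e$ for $w_e(\gamma)$. Let $g_e(x)$ be the sum of $\E(1-\cos x\zeta)$ over the pieces of $a_e$, so that $\Lambda^\gamma(ty)=\min_\theta\sum_eg_e(ty_e-\chi_e^T\theta)$. We have $g_e(x)\le w_ex^2$, and $\theta=0$ gives the upper bound. By \eqref{eq:piece}, for $|x|\le\pi$,
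\begin{equation}\label{eq:g}
g_e(x)\ge cw_ex^2,\qquad g_e(x)\ge w_e(x^2-Cx^4).
\end{equation}
Use the first bound when $cx^2\ge t^2\tau^2$ and the second otherwise. This yields
\begin{equation}\label{eq:g2}
w_e\min\{x^2,t^2\tau^2\}\le g_e(x)+Cw_et^4\tau^4,\qquad|x|\le\pi .
\end{equation}

Let $\theta$ attain $\Lambda^\gamma(ty)$. Let $\rho_e\in[-\pi,\pi]$ be congruent to $ty_e-\chi_e^T\theta$ modulo $2\pi$, and put $s_e=ty_e-\rho_e$. By \eqref{eq:g} and the upper bound, $\sum_ew_e\rho_e^2\le Ct^2W$. The Cauchy--Schwarz inequality then gives $\sum_ew_e|s_e|\le CtW$.

Draw $\alpha$ uniformly from $(0,\pi)$. Let $\sigma$ be the $2\pi$-periodic function with $\sigma(x)=x$ on $(-\alpha,\alpha)$ and $\sigma(x)=x-\pi$ on $(\alpha,2\pi-\alpha)$. It is odd and has slope one away from its jumps at $\pm\alpha+2\pi\Z$. For $e=\{i,j\}$, the number $s_e$ is congruent to $\theta_i+\theta_j$. Hence
\[
\sigma(\theta_i)+\sigma(\theta_j)=\sigma(s_e-\theta_j)-\sigma(-\theta_j)=s_e,
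\]
unless a jump lies between $-\theta_j$ and $s_e-\theta_j$. That event has probability at most $|s_e|/\pi$. Outside it, the real vector $\vartheta_i=\sigma(\theta_i)/t$ satisfies $y_e-\chi_e^T\vartheta=\rho_e/t$. Insert $\vartheta$ in \eqref{eq:Htau}, average over $\alpha$ and use \eqref{eq:g2}:
\[
H_\tau^\gamma(u)\le t^{-2}\Lambda^\gamma(ty)+Ct^2\tau^4W+C\tau^2tW .
\]
This proves the lower bound if $\tau^2t\le1$. Otherwise it is trivial, since $H^\gamma_\tau(u)\le C_0W$.
\end{proof}

The second lemma shows that the observed degrees are not too improbable. Let $K_\gamma(d_0)=-\log\P_{\beta^*,\gamma}(d=d_0)$.

\begin{lemma}\label{le:K}
For $x>0$, $\P\{K_{\gamma^*}(d)>4D+3x\}\le\ee^{-x}$.
\end{lemma}

\begin{proof}
Put $\phi_i(k)=\{1+v_i+(k-\E d_i)^2\}^{-1}$ and $\phi(d)=\prod_i\phi_i(d_i)$. Then
\[
\sum_{k\in\Z}\phi_i(k)\le(\pi+1)(1+v_i)^{-1/2},\qquad\E\phi_i(d_i)^{-1}\le2(1+v_i).
\]
The product of these two bounds is at most $(2+v_i)^4$. By H\"older's inequality and Lemma \ref{le:finner},
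\[
\E\ee^{K_{\gamma^*}(d)/3}\le\big\{\E\phi(d)\ee^{K_{\gamma^*}(d)}\big\}^{1/3}\big\{\E\phi(d)^{-1/2}\big\}^{2/3}
\le\prod_i\Big\{\E\phi_i(d_i)^{-1}\sum_k\phi_i(k)\Big\}^{1/3}\le\ee^{4D/3}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:curv}]
Put $\eta=\varepsilon_n+\delta^2$. By Taylor's formula and Assumption \ref{as:mom},
\begin{equation}\label{eq:mgf}
\log\E\,\ee^{s^T(T-\E T)}\le C_0W\|s\|^2/2,\qquad\|s\|\le r.
\end{equation}
By Jensen's inequality, the same bound holds with $R=\E(T\mid d)-\E T$ in place of $T-\E T$. Apply Chernoff's bound with $\|s\|=\delta$ over a $1/2$-net of the unit sphere with at most $5^p$ points. It gives $\|R\|\le(2+C_0)\delta W$, except with probability $5^p\ee^{-\delta^2W}$.

By concavity of the logarithm, $D\le\varepsilon_nW$. So Lemma \ref{le:K} gives $K_{\gamma^*}(d)\le4\eta W$, except with probability $\ee^{-\delta^2W}$. We work on the event where both bounds hold.

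Let $s=\gamma-\gamma^*$ with $\|s\|\le\delta$. The likelihood ratio of $d$ is the conditional mean of the likelihood ratio of the network. Jensen's inequality and \eqref{eq:mgf} thus give
\[
K_\gamma(d)\le K_{\gamma^*}(d)-s^TR+C_0W\|s\|^2/2\le C\eta W .
\]
The quantity $D$ computed at $(\beta^*,\gamma)$ is at most $n\log(2+C_0\bar v)\le C\eta W$. Apply Theorem \ref{th:ineq} at $(\beta^*,\gamma)$ to the coefficients $tu^Tz_e$. Using $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$ and both bounds in Lemma \ref{le:lift}, we get
\[
u^TJ_d(\gamma)u\ge H^\gamma_\tau(u)-C\tau^2tW-C\eta^{1/2}W/t .
\]
Since $|b'''|\le2C_0b''$, we have $w_e(\gamma)\ge w_e(1-2C_0|s^Tz_e|)$. It follows that $H_\tau^\gamma(u)\ge H_\tau(u)-C\tau^2\delta W$.

Now take $t=\eta^{1/4}/\tau$. If $\tau\eta^{1/4}\le1$, then $\tau^2\delta\le\tau\eta^{1/4}$ and the claim follows. Otherwise it is trivial, since $H_\tau(u)\le C_0W$.
\end{proof}

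\subsection{Proof of Theorem \ref{th:rate}}

Let $S=\nabla\ell(\gamma^*)=T-\E T-R$. By \eqref{eq:mgf}, its version for $R$, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:S}
\E\,\ee^{s^TS}\le\exp(2C_0W\|s\|^2),\qquad\|s\|\le r/2.
\end{equation}
Chernoff's bound and a $1/2$-net give $\P(\|S\|>yW^{1/2})\le5^p\exp\{-y^2/(32C_0)\}$ for $0<y\le4C_0rW^{1/2}$.

Apply Proposition \ref{pr:curv} with $\tau=1$ and $\delta=c_1r$, where $c_1\le1$ is a small constant. If $v_0$ is large enough, then
\[
J_d(\gamma)\succeq(\kappa W/2)I_p\qquad\text{for all }\|\gamma-\gamma^*\|\le\delta,
\]
except with probability $2\cdot5^p\ee^{-\delta^2W}$.

Let $x<\delta W^{1/2}$, and suppose in addition that $\|S\|\le\kappa xW^{1/2}/2$. Along any ray from $\gamma^*$, the derivative of $\ell$ at distance $\rho\le\delta$ is at most $\|S\|-\kappa W\rho/2$. This is negative for $\rho>xW^{-1/2}$. By concavity, $\ell$ attains its maximum, and does so only within distance $xW^{-1/2}$ of $\gamma^*$. It is strictly concave there, so the maximizer is unique. Adding the two exceptional probabilities, with $y=\kappa x/2$ and $\kappa\le C_0$, proves the theorem. \qed

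\subsection{Proof of Theorem \ref{th:clt}}

\emph{Step 1: curvature.} Take $\tau=\lambda\varepsilon_n^{-1/4}$ with $\lambda>0$ fixed. A minimizing set in \eqref{eq:Htau} has weight at most $C_0W/\tau^2=O(\varepsilon_n^{1/2}W)$. So Assumption \ref{as:stab} gives $\sup_u\{u^THu-H_\tau(u)\}=o(W)$. Letting $\lambda\to0$ slowly, we obtain $\tau_n\ge1$ with
\begin{equation}\label{eq:tau}
\tau_n\varepsilon_n^{1/4}\to0,\qquad\sup_u\{u^THu-H_{\tau_n}(u)\}=o(W).
\end{equation}
From now on we use Assumption \ref{as:stab} only through \eqref{eq:tau} and $H\succeq\kappa WI_p$. Let $\delta=\min\{r,\varepsilon_n^{1/2}\}$, so that $\delta^2W\to\infty$. By Proposition \ref{pr:curv}, with probability tending to one,
\begin{equation}\label{eq:J}
J_d(\gamma)\succeq\{1-o(1)\}H\qquad\text{for all }\|\gamma-\gamma^*\|\le\delta,
\end{equation}
where the $o(1)$ term is deterministic.

\emph{Step 2: the score.} Let $\tilde z_e=z_e-\Theta^T\chi_e$ be the weighted least squares residuals of $z_e$ on $\chi_e$. Put $S_0=\sum_e\tilde z_e(a_e-\E a_e)$. Then $\Cov(S_0)=H$. Since $T-S_0$ is a function of $d$, we have $S=S_0-\E(S_0\mid d)$. By \eqref{eq:J} and $J_d\succeq0$,
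\[
0\preceq\Cov\{\E(S_0\mid d)\}=H-\E J_d(\gamma^*)\preceq o(1)H .
\]
Hence $U_n:=H^{-1/2}S=H^{-1/2}S_0+o_p(1)$.

For any sequence of unit vectors $u$, put $y_e=u^T\tilde z_e$. Since $\sum_ew_e\min\{y_e^2,\tau_n^2\}\ge H_{\tau_n}(u)$,
\[
\sum_ew_ey_e^2\,1\{|y_e|>2\tau_n\}\le\tfrac43\{u^THu-H_{\tau_n}(u)\}=o(W).
\]
These dyads contribute $o_p(W^{1/2})$ to $u^TS_0$. Split the remaining dyads into their pieces. By \eqref{eq:piece}, the third absolute moments of the resulting summands add up to at most $C\tau_nW$. This is $o(W^{3/2})$, because $\tau_n=o(\varepsilon_n^{-1/4})=o(W^{1/4})$. Lyapunov's theorem and the Cram\'er--Wold device give $U_n\xrightarrow{d}N(0,I_p)$.

\emph{Step 3: local expansion.} For $s\in\R^p$,
\[
\ell(\gamma^*+H^{-1/2}s)-\ell(\gamma^*)=s^TU_n-\log\mathcal M_n(s),\qquad\mathcal M_n(s)=\E(\ee^{s^TU_n}\mid d).
\]
The function $\log\mathcal M_n$ and its gradient vanish at zero. Its Hessian is
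\[
H^{-1/2}J_d(\gamma^*+H^{-1/2}s)H^{-1/2}.
\]
Fix $s$. Since $\|H^{-1/2}s\|=o(\delta)$, \eqref{eq:J} shows that the negative part of $\mathcal M_n(s)-\ee^{\|s\|^2/2}$ tends to zero in probability. Being bounded, it also tends to zero in $L^1$.

By \eqref{eq:S} and $rW^{1/2}\to\infty$, $\E\,\ee^{2s^TU_n}$ is eventually bounded. Step 2 and uniform integrability then give $\E\mathcal M_n(s)\to\ee^{\|s\|^2/2}$. Together with the bound on the negative part, this shows that $\mathcal M_n(s)\to\ee^{\|s\|^2/2}$ in $L^1$.

Lemma \ref{le:convex} now gives a maximizer, which is unique by \eqref{eq:J}. It also gives
\[
H^{1/2}(\widehat\gamma-\gamma^*)=U_n+o_p(1),\qquad2\{\ell(\widehat\gamma)-\ell(\gamma^*)\}=\|U_n\|^2+o_p(1).
\]

Finally, every subsequence has a further subsequence along which $\mathcal M_n$ converges almost surely, uniformly on compact subsets of $\R^p$. The functions $\mathcal M_n$ are entire, and $|\mathcal M_n(s)|\le\mathcal M_n(\mathrm{Re}\,s)$. By Vitali's theorem their derivatives converge locally uniformly as well. So the Hessian of $\log\mathcal M_n$ tends to $I_p$ in probability, uniformly on compact sets. This proves the claim about $J_d(\widehat\gamma)$. \qed

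\subsection{Proofs of Proposition \ref{pr:comp} and Corollary \ref{co:gap}}

\begin{proof}[Proof of Proposition \ref{pr:comp}]
The oriented data follow \eqref{eq:model} on $2n$ nodes $i^+,i^-$, where the edge $i\to j$ joins $i^+$ and $j^-$. In the logistic model this holds conditionally on the coins. In the Poisson model each dyad gives two independent edges with half the mean. The value of $W$ and Assumptions \ref{as:edge} and \ref{as:mom} are unchanged, and $\varepsilon_n$ changes by a bounded factor. The new information satisfies $H^o\preceq H$.

Let $\tau=\tau_n$ satisfy \eqref{eq:tau}. For $e=\{i,j\}$, put $\rho_e=u^Tz_e-\theta_i^+-\theta_j^-$ and $\rho_e'=u^Tz_e-\theta_j^+-\theta_i^-$. Then
\[
\tfrac12\min\{\rho_e^2,4\tau^2\}+\tfrac12\min\{\rho_e'^2,4\tau^2\}\ge\min\{(\rho_e+\rho_e')^2/4,\tau^2\}.
\]
The number $(\rho_e+\rho'_e)/2$ is the undirected residual at $(\theta^++\theta^-)/2$. In the Poisson model this gives $H^o_{2\tau}(u)\ge H_\tau(u)$.

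In the logistic model, the same lower bound holds for the mean over the coins of the sum that defines $H^o_{2\tau}(u)$. To control the deviation from the mean, write $\min\{\rho^2,4\tau^2\}=\int_0^{4\tau^2}1\{|\rho|>\lambda^{1/2}\}\,\mathrm d\lambda$. As $(u,\theta^+,\theta^-,\lambda)$ varies, the sets $\{e:|\rho_e|>\lambda^{1/2}\}$ are unions of two half-spaces. They form a class $\mathcal C$ of VC dimension $O(n+p)$, and the same is true for $\rho'_e$. For independent signs $\epsilon_e$, the entropy bound for VC classes \citep[Theorem 2.6.4 and Corollary 2.2.8]{VW} gives
\[
\E\sup_{\cS\in\mathcal C}\Big|\sum_{e\in\cS}\epsilon_ew_e\Big|\le C\Big\{(n+p)\sum_ew_e^2\Big\}^{1/2}=O\{(nW)^{1/2}\}.
\]
The uniform deviation is therefore $O_p\{\tau^2(nW)^{1/2}\}=O_p(\tau^2\varepsilon_n^{1/2}W)=o_p(W)$.

In both models we conclude that, uniformly in $u$,
\[
u^THu-o_p(W)\le H^o_{2\tau}(u)\le u^TH^ou\le u^THu .
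\]
Pass to subsequences along which the $o_p(W)$ term is almost surely $o(W)$. The proof of Theorem \ref{th:clt} then applies to the oriented design, and gives the limit of $\widehat\gamma^o$.

For computation, the normalizing constant of $\ell^o$ times $\prod_id_i^+!\,d_i^-!$ is the permanent of a nonnegative matrix. Take $d_i^+$ rows for each node $i$ and $d_j^-$ columns for each node $j$. In the Poisson model, the corresponding entry is $\ee^{z_{ij}^T\gamma}$ if $\{i,j\}\in\cE$. In the logistic model, instead add a row $e'$ and a column $e''$ for each oriented dyad $e=(i,j)$. Put $\ee^{z_e^T\gamma}$ between the rows of $i$ and $e''$, put $1$ between $e'$ and the columns of $j$, and put $1$ at $(e',e'')$. All other entries are zero. A perfect matching uses $(e',e'')$ exactly when the edge $e$ is absent.

\citet{JSV} give a fully polynomial randomized approximation scheme for the permanent of any nonnegative matrix. Use it to evaluate $\ell^o$ within $1/n$ on a grid of mesh $(1+\sum_ea_e)^{-1}$ over a box containing the given set, with total failure probability at most $1/n$. The mesh is $O_p(1/W)$. By the local expansion, the selected grid point maximizes $\ell^o$ up to $o_p(1)$. Lemma \ref{le:convex} shows that it has the same limit as $\widehat\gamma^o$.
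\end{proof}

\begin{proof}[Proof of Corollary \ref{co:gap}]
We show that \eqref{eq:gap} implies
\begin{equation}\label{eq:clip}
u^THu-H_\tau(u)\le CW/\tau,\qquad\tau\ge1 .
\end{equation}
Let $y_e=u^Tz_e$ and let $\theta$ attain $H_\tau(u)$. Obtain $\theta'$ by clipping each coordinate of $\theta$ to $[-\tau/4,\tau/4]$. Put $s_e=\chi_e^T\theta$ and $s_e'=\chi_e^T\theta'$. Clipping is odd, nondecreasing and $1$-Lipschitz, so $s'_e$ lies between $0$ and $s_e$. Also $|s_e'|\le\tau/2$.

It follows that $|s'_e|\le|y_e|+\min\{|y_e-s_e|,\tau\}$, and hence
\[
g\sum_iv_i\theta_i'^2\le\sum_ew_es_e'^2\le4C_0W.
\]
So the set $\cS$ of dyads with a clipped endpoint has $w(\cS)\le CW/\tau^2$.

If $|y_e|\le\tau/2$, then $(y_e-s'_e)^2\le\min\{(y_e-s_e)^2,\tau^2\}+y_e^21\{e\in\cS\}$. Otherwise $(y_e-s_e')^2\le4y_e^2\le16y_e^4/\tau^2$. Sum these bounds with weights $w_e$. The Cauchy--Schwarz inequality and the fourth-moment bound give \eqref{eq:clip}.

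With a large fixed $\tau$, \eqref{eq:clip} gives Assumption \ref{as:trunc}. If $\bar v\to\infty$, take $\tau=\varepsilon_n^{-1/6}$ and use $u^TH^{-\cS_n}u\ge H_\tau(u)-\tau^2w(\cS_n)$ to get Assumption \ref{as:stab}. Now apply Theorems \ref{th:rate} and \ref{th:clt}.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

(1) Let $u$ and $\theta$ attain $L=\min_uH_1(u)$, and put $\rho_e=u^Tz_e-\chi_e^T\theta$. The set $\cS=\{e:|\rho_e|>1\}$ has $w(\cS)\le L=o(W)$. Take
\[
\delta=(W\max\{L,1\})^{-1/4},\qquad(\beta',\gamma')=(\beta^*-\delta\theta,\gamma^*+\delta u).
\]
Then $\delta^2W\to\infty$ and $\delta^2L\to0$. Outside $\cS$, the index changes by $\delta\rho_e$, which is eventually at most one in absolute value. Since $|b'''|\le b''$, the relative entropy between the two laws is at most $2\delta^2\sum_{e\notin\cS}w_e\rho_e^2\le2\delta^2L$. Pinsker's inequality gives the claim.

(2) Arrange $2m$ groups of $k$ nodes in a cycle. Let layer $l$ consist of all $k^2$ dyads between groups $l$ and $l+1$, and set $z_e=(-1)^l/2$ on it. On $\mathcal P$ we have $1/6\le w_e\le1/4$, and $w_e(\gamma)\le1/4$ always. This gives Assumption \ref{as:mom} and $\bar v\ge k/3$. Since $\sum_ez_e\chi_e=0$,
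\[
H\ge\tfrac16\sum_ez_e^2=|\cE|/24\ge W/6 .
\]

Every vector $(\lambda_1,\ldots,\lambda_{2m})\in[-1,1]^{2m}$ of layer indices arises from a parameter in $\mathcal P$, with $\beta$ constant on groups and $\gamma=m^{-1}\sum_l(-1)^l\lambda_l$. Indeed, on an even cycle the sums of neighboring group effects span the orthogonal complement of the alternating vector.

We now match moments, as in \citet{LNS}. Let $\mu$ be the logistic function. Its inverse is not a polynomial on any interval. So on $[-1,1]$ the function $\lambda\mapsto\lambda$ is not in the span of $\mu(\lambda)^j$, $0\le j\le k^2$. The Hahn--Banach theorem and the Jordan decomposition give probability measures $\nu_0$ and $\nu_1$ on $[-1,1]$ that agree on these powers and have different means. Call the distance between their means $4\Delta_k$.

For $j=0,1$, define a prior by setting $\lambda_l=0$ for odd $l$ and drawing $\lambda_l$ independently from $\nu_j$ for even $l$. The probability of any configuration in layer $l$ is a polynomial of degree at most $k^2$ in $\mu(\lambda_l)$. Hence the two priors give the same law of the network.

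Under prior $j$, $\gamma$ is within $\Delta_k$ of the mean of $\nu_j$ with probability tending to one as $m\to\infty$. The open intervals of radius $2\Delta_k$ around the two means are disjoint. Any estimator therefore misses one of them with probability at least $1/2$ under the common law. Under the corresponding prior, its error is at least $\Delta_k$ with probability at least $1/2-o(1)$. \qed

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Andersen(1970)]{Andersen}
Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Stat. Soc. B}, 32, 283--301.

\bibitem[Bandeira et al.(2013)]{BSS}
Bandeira, A. S., Singer, A. and Spielman, D. A. (2013). A Cheeger inequality for the graph connection Laplacian. \emph{SIAM J. Matrix Anal. Appl.}, 34, 1611--1630.

\bibitem[Barvinok and Hartigan(2013)]{BH}
Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. \emph{Random Structures Algorithms}, 42, 301--348.

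\bibitem[Bonhomme et al.(2024)]{BJW}
Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

\bibitem[Chamberlain(2010)]{Chamberlain}
Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica}, 78, 159--168.

\bibitem[Charbonneau(2017)]{Charbonneau}
Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. \emph{Econom. J.}, 20, S1--S13.

\bibitem[Chatterjee et al.(2011)]{CDS}
Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.}, 21, 1400--1435.

\bibitem[Dano et al.(2025)]{DHW}
Dano, K., Honor\'e, B. E. and Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

\bibitem[Dzemski(2019)]{Dzemski}
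Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved heterogeneity. \emph{Rev. Econ. Stat.}, 101, 763--776.

\bibitem[Finner(1992)]{Finner}
Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1893--1901.

\bibitem[Fr\"ohlich and Spencer(1981)]{FS}
Fr\"ohlich, J. and Spencer, T. (1981). The Kosterlitz--Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. \emph{Comm. Math. Phys.}, 81, 527--602.

\bibitem[Graham(2017)]{Graham}
Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica}, 85, 1033--1063.

\bibitem[Hahn(1997)]{Hahn}
Hahn, J. (1997). A note on the efficient semiparametric estimation of some exponential panel models. \emph{Econometric Theory}, 13, 583--588.

\bibitem[Hjort and Pollard(1993)]{HP}
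Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

\bibitem[Hughes(2022)]{Hughes}
Hughes, D. W. (2022). Estimating nonlinear network data models with fixed effects. arXiv:2203.15603.

\bibitem[Jerrum et al.(2004)]{JSV}
Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM}, 51, 671--697.

\bibitem[Jochmans(2018)]{Jochmans}
Jochmans, K. (2018). Semiparametric analysis of network formation. \emph{J. Bus. Econom. Statist.}, 36, 705--713.

\bibitem[Lepski et al.(1999)]{LNS}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 221--253.

\bibitem[Li et al.(2024)]{LSZ}
Li, M., Shi, Z. and Zheng, Y. (2024). Bagging the network. arXiv:2410.23852.

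\bibitem[Lubotzky et al.(1988)]{LPS}
Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. \emph{Combinatorica}, 8, 261--277.

\bibitem[Montanari(2008)]{Montanari}
Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 385--403.

\bibitem[Neyman and Scott(1948)]{NS}
Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1--32.

\bibitem[Regev and Stephens-Davidowitz(2017)]{RSD}
Regev, O. and Stephens-Davidowitz, N. (2017). An inequality for Gaussians on lattices. \emph{SIAM J. Discrete Math.}, 31, 749--757.

\bibitem[Sartori(2003)]{Sartori}
Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. \emph{Biometrika}, 90, 533--549.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

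\bibitem[Wang et al.(2022)]{WZY}
Wang, Q., Zhang, Y. and Yan, T. (2022). Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv preprint.

\bibitem[Yan et al.(2019)]{YJFL}
Yan, T., Jiang, B., Fienberg, S. E. and Leng, C. (2019). Statistical inference in a directed network model with covariates. \emph{J. Amer. Statist. Assoc.}, 114, 857--868.

\bibitem[Yan et al.(2026)]{YLZ}
Yan, Z., Li, J. and Zhang, Y. (2026). Penalized likelihood for dyadic network formation models with degree heterogeneity. arXiv:2605.00771.

\end{thebibliography}

\end{document}
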